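\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{SliceQuant: Rounding to Randomly Rotated Grids in General Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
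\maketitle

\begin{abstract}
Many vector quantizers apply a random rotation and then round to a fixed grid.
For Euclidean error at high resolution, a scalar grid costs
$\frac12\log_2(\pi e/6)\approx0.255$ bit per coordinate more than the volume bound.
We prove that the Euclidean case is asymptotically the worst one.
For every norm on $\RR^d$ within a polynomial factor of the Euclidean norm, a randomly rotated
grid with suitable step sizes loses at most $0.255+o(1)$ bit per coordinate, with high probability.
The steps do not depend on the input vector, and a randomized polynomial-time algorithm with
oracle access to the norm rounds any dithered input with probability $1-o(1)$.
Without the rotation, the worst-case loss is $\log_2e\approx1.443$ bits.
More generally, the Euclidean loss of any fixed lattice bounds its loss in all these norms.
It follows that for every fixed $\delta>0$ and every convex body given by an oracle, one can build in
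randomized polynomial time a lattice covering of density at most $2^{\delta d}$, for large $d$,
with a polynomial-time rounding algorithm that succeeds on every point.
\end{abstract}

\section{Introduction}

A Transformer stores a key and a value vector for every past token, and this KV cache is commonly
compressed by quantization. Conventional formats attach a scale to each small block of each vector,
which takes a sizable share of the memory. PolarQuant~\cite{polar} avoids these scales by
\emph{random preconditioning}. After a random rotation, the variables of its recursive polar
transform have known distributions, so one codebook per level serves all inputs. Its authors
present the method as a computable substitute for an $\varepsilon$-net of the sphere, and they
match the bit count of the net up to a constant factor. EDEN~\cite{eden} and
TurboQuant~\cite{turbo} apply the same principle to Cartesian coordinates.

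These analyses concern squared error. The error that matters is often a different norm. The largest
change in an attention logit over a set $\mathcal Q$ of queries is proportional to
$\sup_{q\in\mathcal Q}|\langle q,\hat x-x\rangle|$, and every norm has this form. This raises a
basic question about the design. \emph{If we keep the random rotation and the input-independent
grid, how much do we lose in a general norm?}

Let $L$ be the convex body of acceptable errors and $\Lambda$ the lattice of reconstruction points.
We measure the loss, in bits per coordinate, by the \emph{overhead}
\[
\Theta(\Lambda,L)=\frac1d\log_2\frac{\vol L}{\det\Lambda}.
\]
If $x+L$ meets $\Lambda$ for at least half of all $x$, then $\Theta\ge-1/d$. The same volume bound
holds for non-lattice codebooks. For the ball and a cubic grid, the overhead tends to the classical
$\frac12\log_2(\pi e/6)$~\cite{gish}.

Two lines of work go beyond the ball. For ellipsoids, linear error feedback is available: this is
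Babai's nearest-plane algorithm~\cite{babai}, known in weight quantization as GPTQ~\cite{gptq}.
With unequal steps it attains $0.255$ bit for quadratic losses at high rate. This result,
WaterSIC~\cite{op}, is the closest predecessor of ours. Harbuzova, Ordentlich and
Polyanskiy~\cite{hop} show nonconstructively that one codebook is within $0.11$ bit of optimal for all
quadratic losses on a Gaussian source.

For general convex bodies, very thin lattice coverings exist~\cite{rogers,orw}. Recent preprints
show that the worst-case density has order $d\log d$~\cite{openai,liliu}. Lattice quantization noise
can also be shaped to non-Gaussian laws~\cite{gariby}. These results give no efficient way to round.
Dadush~\cite{dadush} constructs lattice coverings of density $2^{O(d)}$ and the corresponding nets in
time $2^{O(d)}$. Partial coloring~\cite{rothvoss} rounds efficiently inside a convex body of large
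Gaussian measure, but gives up constant factors. We know of no earlier polynomial-time lattice
rounding algorithm with a sharp constant for general bodies.

\subsection{Contributions}

Our algorithm, SliceQuant, rounds the rotated coordinates in batches. It takes its error feedback from
the centroid of a slice of $L$.

{\bf The Euclidean Loss Is Universal.}
Suppose the outer and inner radii of $L$ have polynomial ratio and $L$ is suitably centered. With high
probability, a randomly rotated scalar grid with calibrated steps has overhead at most
$0.255+O(d^{-c})$, and SliceQuant rounds a dithered input with probability $1-d^{-c}$
(Theorem~\ref{thm:main}). Here $c>0$ is absolute. If $\ZZ$ is replaced by another fixed lattice, such as
$E_8$, then $0.255$ is replaced by the Euclidean loss of that lattice. The ball shows that each of these
constants is optimal.

{\bf The Value of Random Preconditioning.}
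In a fixed basis, the worst-case overhead of a scalar grid tends to $\log_2e\approx1.443$, even with
the best steps and unlimited computation (Theorem~\ref{thm:sharp}). The rotation helps because it makes
most batches of coordinates of a random point of $L$ nearly Gaussian given the earlier batches. Moreover,
the conditional variance hardly depends on the earlier values (Lemma~\ref{lem:batch}), so the steps can
be fixed in advance.

{\bf Thin Lattice Coverings with Efficient Rounding.}
For every fixed $\delta>0$ and every convex body given by an oracle, in large dimension, we construct a
lattice covering of density at most $2^{\delta d}$ together with a rounding algorithm for all points.
Both the randomized construction and the rounding take polynomial time (Corollary~\ref{cor:cover}).

The results are asymptotic. The exponent $c$ is small, the running time is a large polynomial, and we
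report no experiments.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $\bP_F$ for the orthogonal projection
onto a subspace $F$, and $h$ for differential entropy. Logarithms are natural unless a base is shown.
The letter $g$ denotes a standard Gaussian vector. The \emph{effective rank} of a nonzero positive
semidefinite matrix is $r(\bC)=(\tr\bC)^2/\tr(\bC^2)$.

\subsection{Convex Bodies and Lattice Quantizers}

\begin{definition}
A convex body $L\subset\RR^d$ with centroid $b$ is \emph{$A$-conditioned} if
$B\subseteq L\subseteq d^AB$ and $-b\in L$. Its gauge is $\|z\|=\inf\{t>0:z\in tL\}$.
\end{definition}

The condition on $b$ is automatic for the unit ball of a norm. We put $\kappa=d^A$ and note that
$\|z\|\le|z|$. Algorithms have a membership oracle for $L$ and work in the real-number model.

Fix a lattice $\Lambda_0\subset\RR^k$. Scale it so that a uniform point of its Voronoi cell has mean
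squared length $k$. Its normalized second moment is then $G_0=(\det\Lambda_0)^{-2/k}$, and its
\emph{Euclidean loss} is
\[
\gamma(\Lambda_0)=\tfrac12\log_2(2\pi eG_0).
\]
The scalar grid has $G_0=1/12$. There are lattices with arbitrarily small loss~\cite{zf}.
The constants in $O(\cdot)$ and $\lesssim$ may depend on $A$ and $\Lambda_0$, and $\Ot(\cdot)$ also
hides powers of $\log d$.

We analyze inputs that are uniform modulo the lattice. Any fixed input becomes uniform after adding a
shared uniform \emph{dither}, which the decoder subtracts.

\subsection{Log-Concave Distributions}

The uniform distribution on a convex body is log-concave, as are its marginals and their conditionals.
We use the following known results.

\begin{fact}[see \cite{lv,kls}]\label{fact:basic}
A log-concave density on $\RR$ with variance $\sigma^2$ is at most $1/\sigma$. A centered log-concave
vector satisfies $\E|X|^4\lesssim(\E|X|^2)^2$. The uniform distribution on a convex body that contains
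$B$ has covariance at least $(d+1)^{-2}\bm I$.
\end{fact}

\begin{fact}[Klartag \cite{klartag}]\label{fact:poincare}
If $X\in\RR^n$ is log-concave with covariance $\bC$, then every smooth $\varphi$ satisfies
$\Var\varphi(X)\lesssim\log(2n)\,\|\bC\|_{\rm op}\,\E|\nabla\varphi(X)|^2$.
\end{fact}

\begin{fact}[see \cite{fmw}]\label{fact:varent}
If $X\in\RR^n$ has a log-concave density $f$, then $\Var(\log f(X))\le n$.
\end{fact}

\begin{fact}[Bizeul and Klartag {\cite[Theorem 1.5]{bk}}]\label{fact:bk}
If $X\in\RR^d$ is centered and log-concave with covariance $\Sig$, then every gauge satisfies
$\E\|\Sig^{1/2}g\|\lesssim\log(2d)\,\E\|X\|$.
\end{fact}

\begin{fact}[Gordon \cite{gordon}]\label{fact:gordon}
Let $K\subseteq RB\subset\RR^n$ be compact and let $\bG$ be an $M\times n$ standard Gaussian matrix.
With probability at least $1-e^{-M/2}$,
\[
\min_{|y|=1}\max_{w\in K}\langle y,\bG w\rangle\ \ge\ \E\max_{w\in K}\langle g,w\rangle-3R\sqrt M .
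\]
\end{fact}

\begin{fact}[\cite{lv,gls}]\label{fact:sample}
Suppose a convex body is given by a membership oracle, an inner ball and an outer ball. Then sampling
it uniformly within total variation distance $\zeta$, and minimizing a Lipschitz convex function over it
within $\zeta$, take time polynomial in the dimension, $1/\zeta$, and the logarithms of the radii and
the Lipschitz constant.
\end{fact}

\section{SliceQuant}

Section~\ref{sec:slices} defines the slices and Section~\ref{sec:dist} determines their behavior under
a random rotation. Section~\ref{sec:alg} gives the algorithm and the main theorem.
Section~\ref{sec:sharp} shows that the constant is optimal and that it fails without the rotation.

\subsection{Recursive Slicing}\label{sec:slices}

Let $L$ be $A$-conditioned. Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis, denoted $u$,
and let $Z$ be an independent uniform point of $L$. Put
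\[
Y_i=\langle u_i,Z\rangle,\qquad S_i=\mathrm{span}(u_{i+1},\dots,u_d).
\]
Given $u$ and $Y_{\le i}$, the point $Z$ is uniform on the \emph{slice} $L\cap(Z+S_i)$. Let $\bC_i$ be
the covariance of this slice. It depends only on $u_{\le i}$ and $Y_{\le i}$.

We partition the coordinates at two scales. Set
\[
m=k\lceil d^{47/48}/k\rceil,\qquad M=m\lceil d^{383/384}/m\rceil .
\]
There are $T=\lfloor d/m\rfloor$ consecutive \emph{batches} of size $m$ and $J=\lfloor d/M\rfloor$
consecutive \emph{groups} of size $M$. The last batch and the last group also take the remaining
coordinates. Let $E_t$ be the span of the $u_i$ in batch $t$, and $F_j$ the span of those in group $j$.
Group $j$ starts after coordinate $i_j=(j-1)M$.

\begin{definition}[Batch statistics]\label{def:stats}
Consider the law of $\bP_{E_t}Z$ given $u$ and the observed values $Y_{\le(t-1)m}$. Let $b_t$ be its
mean and $h_t$ its entropy. For $t<T$, let $m\sigma_t^2$ be the trace of its covariance, and put
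\[
D_t=\tfrac12\log(2\pi e\sigma_t^2)-h_t/m .
\]
\end{definition}

These are random variables. We have $D_t\ge0$, because a spherical Gaussian has the largest entropy for
a given trace.

We also need a linear counterpart of $\bC_i$. Let $\Sig=\bC_0$, and fix a matrix $\Gam_0$ with
$\Sig\preceq\Gam_0\preceq2\Sig$, independently of $u$ and $Z$. Define
\begin{equation}\label{eq:schur}
\Gam_i=\Gam_{i-1}-\frac{\Gam_{i-1}u_iu_i^\top\Gam_{i-1}}{u_i^\top\Gam_{i-1}u_i},
\qquad \lambda_j^2=\frac{\tr\Gam_{i_j}}{d-i_j}.
\end{equation}
Thus $\Gam_i$ is the covariance of $\mathcal N(0,\Gam_0)$ given its first $i$ coordinates. On $S_i$ it is
the inverse of the restriction of the form $\Gam_0^{-1}$. By Fact~\ref{fact:basic}, its eigenvalues on
$S_i$ are at least $(d+1)^{-2}$. Call group $j$ \emph{regular} if $1<j<J$ and $r(\Gam_{i_j})\ge1024M$.

\subsection{Distribution of Slices Under Random Preconditioning}\label{sec:dist}

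The last slice is a chord through $Z$. Since $Z+(1-\|Z\|)B\subseteq L$ and $\|Z\|^d$ is uniform on
$[0,1]$, its length $\ell$ satisfies
\begin{equation}\label{eq:chord}
\E\log\ell\ \ge\ \E\log(1-\|Z\|)\ \ge\ -1-\log d .
\end{equation}
This bound limits how often a slice can have low effective rank. The argument is a logarithmic version
of the pinning lemma~\cite{montanari,rt}.

\begin{lemma}\label{lem:pin}
The sequence $\E\log\tr\bC_i$, $0\le i<d$, is nonincreasing, and
$\sum_{i<d}\E[1/r(\bC_i)]=O(\log d)$. The expected number of irregular groups is $O(\log d)$.
\end{lemma}

\begin{proof}
Let $\bC$ be positive definite on a subspace and let $\theta$ be a uniform unit vector there.
Concavity of the square root gives $\E|\bC g|\ge\sqrt{(2/\pi)\tr(\bC^2)}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:drop}
\E\frac{|\bC\theta|^2}{\theta^\top\bC\theta}=\E\frac{|\bC g|^2}{g^\top\bC g}
\ge\frac{(\E|\bC g|)^2}{\tr\bC}\ge\frac{\tr\bC}{2r(\bC)} .
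\end{equation}
A conditional mean predicts at least as well as linear regression. So, given $u_{\le i+1}$ and
$Y_{\le i}$, the mean of $\tr\bC_{i+1}$ is at most
$\tr\bC_i-|\bC_iu_{i+1}|^2/(u_{i+1}^\top\bC_iu_{i+1})$. By \eqref{eq:drop} and Jensen's inequality,
\[
\E\log\tr\bC_{i+1}\le\E\log\tr\bC_i-\tfrac12\E[1/r(\bC_i)]\qquad(i\le d-2).
\]
Now sum over $i$, using $\tr\bC_0\le\kappa^2$, $\tr\bC_{d-1}=\ell^2/12$ and \eqref{eq:chord}. This proves
the first two claims. The same argument applied to \eqref{eq:schur} gives
$\sum_{i<d}\E[1/r(\Gam_i)]=O(\log d)$.

Suppose that group $j$ is irregular and $1<j<J$. One possibility is that $\tr\Gam_i$ halves during group
$j-1$, which happens for $O(\log d)$ values of $j$. Otherwise, for $i_{j-1}\le i<i_j$ we have
$\tr\Gam_i\le2\tr\Gam_{i_j}$ and $\Gam_i\succeq\Gam_{i_j}$. Hence
$r(\Gam_i)\le4r(\Gam_{i_j})<4096M$, and these $M$ indices contribute at least $1/4096$ to
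$\sum_i1/r(\Gam_i)$.
\end{proof}

The next lemma is an entropy form of the principle that random projections are nearly
Gaussian~\cite{sudakov,df}. It does not assume that $X$ is isotropic. Its proof is in
Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:clt}
Let $X\in\RR^n$ be log-concave with nonsingular covariance $\bC$, and let $\theta$ be a uniform unit
vector. Then
\[
\E_\theta\,h(\langle\theta,X\rangle)\ \ge\ \tfrac12\log\frac{2\pi e\tr\bC}{n}
-O\big(\log(2n)\,r(\bC)^{-1/48}\big).
\]
\end{lemma}

We can now show that the batches are nearly Gaussian and that their scales can be read from a single
sample. Let $Z^\circ$ be another independent uniform point of $L$. We mark its statistics, taken in the
same basis, with a circle.

\begin{lemma}[Gaussian batches with predictable scales]\label{lem:batch}
We have
\[
\sum_{1<t<T}\E D_t=\Ot(1),\qquad
\sum_{1<t<T}\E\Big|\log\frac{\sigma_t}{\sigma_t^\circ}\Big|=\Ot(1),\qquad
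\E\Big|\sum_{t=1}^Th_t-\log\vol L\Big|\le2T\sqrt d .
\]
Moreover, $\E(\sigma_t/\lambda_j)^4=O(1)$ whenever batch $t<T$ lies in group $j$.
\end{lemma}

\begin{proof}
Let $\Delta_i=\E_u\,h(Y_{i+1}\mid Y_{\le i})$. Conditioning reduces entropy and the basis vectors are
exchangeable, so $\Delta_i$ is nonincreasing. Also $\Delta_0\le\log(2\kappa)$ and
$\Delta_{d-1}=\E\log\ell$. Hence $\Delta_0-\Delta_{d-1}=O(\log d)$.

Put $a_i=\frac12\E\log(2\pi e\tr\bC_i)$. Applying Lemma~\ref{lem:clt} to the $i$-th slice gives
\[
a_i-\tfrac12\log(d-i)\le\Delta_i+\chi_i,\qquad \chi_i=O(\log d)\,\E\big[r(\bC_i)^{-1/48}\big].
\]
By Lemma~\ref{lem:pin} and concavity, $\sum_i\chi_i=\Ot(d^{47/48})=\Ot(m)$.

Fix $1<t<T$ and let $i=(t-1)m$. Given $u_{\le i}$ and $Y_{\le i}$, the mean of $\sigma_t^2$ is
$\tr\bC_i/(d-i)$. Since $a_i$ is nonincreasing, every $i'\in[i-m,i)$ satisfies
\[
\tfrac12\E\log(2\pi e\sigma_t^2)\le a_{i'}-\tfrac12\log(d-i)
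\le\Delta_{i-m}+\chi_{i'}+\tfrac12\log\frac{d-i+m}{d-i}.
\]
The chain rule gives $\E h_t\ge m\Delta_{i+m-1}$. Averaging over $i'$, we obtain
\[
\E D_t\le(\Delta_{i-m}-\Delta_{i+m-1})+\frac1m\sum_{i'=i-m}^{i-1}\chi_{i'}
+\tfrac12\log\frac{d-i+m}{d-i}.
\]
Summed over $t$, the three terms are at most $2(\Delta_0-\Delta_{d-1})$, $\Ot(1)$ and $\log d$. This
proves the first bound.

Next fix $u$, and let $f_i$ be the density of $Y_{\le i}$. If batch $t$ consists of the coordinates
$i+1,\dots,i''$, then
\[
h_t=\E\big[\log f_i(Y_{\le i})-\log f_{i''}(Y_{\le i''})\ \big|\ Y_{\le i}\big].
\]
By Fact~\ref{fact:varent}, the standard deviation of $h_t$ given $u$ is at most $2\sqrt d$. The means of
the $h_t$ given $u$ add up to $h(Z)=\log\vol L$, which proves the third bound. The second bound follows
from
\[
|\log(\sigma_t/\sigma_t^\circ)|\le D_t+D_t^\circ+|h_t-h_t^\circ|/m
\]
and $T\sqrt d/m=O(1)$.

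Finally, condition on $u_{\le i_j}$. Let $\bm\Pi$ be the linear map that subtracts from a vector its
regression on its first $i_j$ coordinates, computed under $\mathcal N(0,\Gam_0)$. Then
$\bm\Pi\Gam_0\bm\Pi^\top=\Gam_{i_j}$. The vector $W=\bm\Pi(Z-b)\in S_{i_j}$ is centered and log-concave,
and $\E|W|^2\le\tr\Gam_{i_j}$. Also $Z-W$ is determined by $Y_{\le i_j}$. So $\sigma_t^2$ is at most the
average, over $i$ in batch $t$, of $\E[\langle u_i,W\rangle^2\mid u,Y_{\le(t-1)m}]$. Each such $u_i$ is a
uniform unit vector of $S_{i_j}$ independent of $W$. Jensen's inequality and Fact~\ref{fact:basic} give
$\E\sigma_t^4\le3\E|W|^4/(d-i_j)^2\lesssim\lambda_j^4$.
\end{proof}

These estimates will leave a small Euclidean residual in each group. Such a residual can still have a
large gauge. The next lemma removes it by moving the coordinates that are not yet rounded. It is a
variant of the Dvoretzky--Milman theorem.

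\begin{lemma}[Lifting]\label{lem:lift}
With probability at least $1-2Je^{-M/2}$, the following holds for every regular group $j$. For each
$e\in F_j$ there is $w\in S_{i_j}$ with
\[
\bP_{F_j}w=e,\qquad \|w\|\lesssim\frac{|e|\log d}{\lambda_j\sqrt M}.
\]
\end{lemma}

\begin{proof}
Condition on $u_{\le i_j}$, which determines whether $j$ is regular. Write $\Gam=\Gam_{i_j}$,
$\tau=\tr\Gam$ and $n=d-i_j$, and identify $S_{i_j}$ with $\RR^n$. We have $\Gam\preceq2\Sig$ and
$\|Z-b\|\le2$. So Jensen's inequality and Fact~\ref{fact:bk} give $\E\|\Gam^{1/2}g\|\le\beta$ for some
$\beta=O(\log d)$. Define
\[
K=\{w\in S_{i_j}:\|w\|\le24\beta,\ |w|\le5\sqrt\tau\}.
\]
By Markov's inequality, $\Gam^{1/2}g\notin K$ with probability at most $1/12$. The nonnegative variable
$Q=\langle g,\Gam^{1/2}g\rangle$ has mean $\mu=\tr(\Gam^{1/2})$, and $\E Q^2\le3\mu^2$. Since $0\in K$,
\[
\E\max_{w\in K}\langle g,w\rangle\ge\E\big[Q\,\mathbf 1_{\Gam^{1/2}g\in K}\big]\ge\mu/2
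\ge\tfrac12\sqrt{\tau\,r(\Gam)}\ge16\sqrt{\tau M}.
\]
The second step is Cauchy--Schwarz, and the third is H\"older's inequality $\tau^3\le\mu^2\tr(\Gam^2)$.

Realize $F_j$ as the row space of an $M\times n$ Gaussian matrix $\bG$. Except with probability
$2e^{-M/2}$, we have $\|\bG\|_{\rm op}\le3\sqrt n$ and, by Fact~\ref{fact:gordon}, the convex set $\bG K$
contains the ball of radius $\sqrt{\tau M}$. If $e\in F_j$ and $|e|\le\lambda_j\sqrt M/3$, then $\bG e$
lies in this ball. So $\bG e=\bG w$ for some $w\in K$, which means $\bP_{F_j}w=e$. Scaling proves the claim.
\end{proof}

\subsection{SliceQuant Algorithm and Main Theorem}\label{sec:alg}

A natural plan is to round each batch toward the centroid of the slice determined by the earlier
rounding errors. For an ellipsoid this is linear error feedback. For a general body it is hard to
analyze. The rounding errors are uniform on cubes or other Voronoi cells, so the slices visited need
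not be typical, and Lemma~\ref{lem:batch} does not apply to them.

We therefore take the feedback from a \emph{virtual point} $Z$, which is exactly uniform in $L$ and is
generated while we round. Averaged over the rotation inside a batch, the rounding error is spherically
symmetric and has almost constant length. A slight rescaling makes it exactly Gaussian. We use this
Gaussian vector to draw the next coordinates of $Z$ through their conditional quantiles, as in
Talagrand's proof of the Gaussian transport inequality~\cite{talagrand}. By Lemma~\ref{lem:batch}, the
virtual point then stays close to the true error. Lemma~\ref{lem:lift} absorbs the difference after
each group. The few irregular groups receive a very fine grid.

Algorithm~\ref{alg:main} gives the details. There $\Phi$ is the standard normal distribution function,
and $N$ is a sufficiently large polynomial in $d$.

\begin{algorithm}[t]
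\caption{SliceQuant}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Procedure} \textsc{Calibrate}$(L,\bU)$
\STATE Rotate the columns of $\bU$ within each batch by an independent uniform orthogonal map, giving
$u_1,\dots,u_d$
\STATE Estimate $\Gam_0$ with $\Sig\preceq\Gam_0\preceq2\Sig$, and find the regular groups
\STATE Draw $Z^\circ$ uniformly from $L$
\STATE In regular groups, let $s_t$ estimate $\sigma_t^\circ$ within a factor $e^{\pm1/d}$; elsewhere let
$s_t=d^{-2}$
\STATE Let $\Lambda_t\subset E_t$ be $s_t(\Lambda_0\oplus\dots\oplus\Lambda_0)$, written in the columns of
$\bU$ that belong to batch $t$
\STATE {\bf output:} $\Lambda=\Lambda_1\oplus\dots\oplus\Lambda_T$
\\\hrulefill
\STATE {\bf Procedure} \textsc{Round}$(x)$
\FOR{$j=1,\dots,J$}
\STATE $x'\gets x+w_1+\dots+w_{j-1}$
\IF{group $j$ is regular}
\FOR{each batch $t$ of group $j$, in order}
\STATE $\hat b_t\gets$ the average of $N$ samples of the current slice, projected onto $E_t$
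\STATE $v_t\gets$ the point of $\Lambda_t$ nearest to $\bP_{E_t}x'+\hat b_t$
\STATE $\nu_t\gets(v_t-\bP_{E_t}x'-\hat b_t)/s_t$, and $\xi_t\gets|g|\,\nu_t/|\nu_t|$ for a fresh
$g\in\RR^m$
\STATE For each $i$ of the batch, in order: draw $N$ samples from the law of $Y_i$ given $Y_{<i}$, and let
$Y_i$ be the $\lceil N\Phi(\langle\xi_t,u_i\rangle)\rceil$-th smallest
\STATE $e_t\gets\hat b_t+s_t\nu_t-\bP_{E_t}Z$, where $\bP_{E_t}Z=\sum_{i\text{ in batch }t}Y_iu_i$
\ENDFOR
\STATE $w_j\gets$ a minimizer of $\|w\|$ over $w\in S_{i_j}$ with
$\bP_{F_j}w=\sum_{t\text{ in group }j}e_t$
\ELSE
\STATE Draw the coordinates $Y_i$ of the group from their law given $Y_{\le i_j}$
\STATE For each batch $t$ of the group, $v_t\gets$ the point of $\Lambda_t$ nearest to $\bP_{E_t}(x'+Z)$
\STATE $w_j\gets\sum_{t\text{ in group }j}v_t-\bP_{F_j}(x'+Z)$
\ENDIF
\ENDFOR
\STATE {\bf output:} $v=v_1+\dots+v_T$
\end{algorithmic}
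\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $A\ge1$ and a lattice $\Lambda_0\subset\RR^k$, and let $c=1/1200$. Let $d$ be a sufficiently large
multiple of $k$, let $L\subset\RR^d$ be $A$-conditioned, and let $\bU$ be a uniformly random orthogonal
matrix. A randomized polynomial-time algorithm computes steps $\alpha_1,\dots,\alpha_{d/k}>0$, constant on
at most $d^{1/48}$ consecutive runs, such that with probability at least $1-d^{-c}$ the lattice
\[
\Lambda=\bU(\alpha_1\Lambda_0\oplus\dots\oplus\alpha_{d/k}\Lambda_0)
\]
has the following properties.
\begin{enumerate}
\item[(i)] $\Theta(\Lambda,L)\le\gamma(\Lambda_0)+3d^{-c}$.
\item[(ii)] For $x$ uniform modulo $\Lambda$, a randomized polynomial-time algorithm finds a point of
$\Lambda\cap(x+L)$ with probability at least $1-d^{-c}$.
\end{enumerate}
\end{theorem}

The lattice in the theorem is the output of \textsc{Calibrate}, shrunk by a factor $1+d^{-c}$. The proof
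is in Appendix~\ref{app:main}. The rotation is independent of $L$, and no change of basis adapted to $L$
is used. The body affects the lattice only through the steps.

\subsection{Optimality and the Role of the Rotation}\label{sec:sharp}

The \emph{coverage} of $L$ with respect to $\Lambda$ is the probability that $x+L$ meets $\Lambda$ when
$x$ is uniform modulo $\Lambda$. An \emph{axis grid} is a lattice
$\alpha_1\ZZ\oplus\dots\oplus\alpha_d\ZZ$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Fix $\Lambda_0$ and let $d\to\infty$. If a lattice of the form in Theorem~\ref{thm:main}, with any
rotation and any steps, gives $B$ coverage at least $1/2$, then $\Theta(\Lambda,B)\ge\gamma(\Lambda_0)-o(1)$.
\item[(b)] Every convex body has an axis grid with coverage $1$ and overhead at most $\log_2e$.
\item[(c)] For every $\delta>0$ and infinitely many $d$, there is a symmetric $1$-conditioned body for which
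every axis grid with coverage at least $1/2$ has overhead at least $\log_2e-\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Part (b) uses classical tools, namely Steiner symmetrization
and Lozanovskii's inscribed box~\cite{loz}, and is included for comparison. Together, the two theorems
determine the asymptotic worst-case overhead of scalar grids on polynomially conditioned bodies. It is
$\log_2e$ in a fixed basis and $\frac12\log_2(\pi e/6)$ in a random one.

\section{Quantization and Covering with SliceQuant}

\subsection{KV Cache Quantization}

A bound on the overhead gives a bound on bits. The scheme below uses the scalar grid and stores no scale
for the individual vector. Its decoder needs only $\bU$, the steps, the dither and the number $\rho$.

\begin{corollary}\label{cor:bits}
Fix $A\ge1$. Let $d$ be large, and let $L$ be a symmetric convex body with $d^{-A}B\subseteq L\subseteq\rho B$,
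where $\rho\le1$. There is a polynomial-time quantizer with shared randomness that uses
\[
\log_2\frac{\vol B}{\vol L}+d\Big(\tfrac12\log_2\frac{\pi e}{6}+\log_2(1+\rho)+O(d^{-c})\Big)
\]
bits and, for each $x\in B$, returns $\hat x\in x+L$ with probability $1-O(d^{-c})$. Every fixed-length
quantizer with success probability at least $1/2$ for each $x\in B$ needs $\log_2(\vol B/\vol L)-1$ bits.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $d^AL$ and scale back. Draw a dither $\omega$, round $x+\omega$ to
$v\in\Lambda$, and put $\hat x=v-\omega$. On success, $|\hat x|\le R:=1+\rho$.

Let $f$ be the density of $\mathcal N(0,(R^2/d)\bm I)$, and put
$W=\det\Lambda\sum_{y\in\Lambda-\omega}f(y)$. Then $\E_\omega W=1$, so $W\le d$ with probability at least
$1-1/d$. The distribution $p(y)=f(y)\det\Lambda/W$ on $\Lambda-\omega$ is a product over the rotated
coordinates. Restricting each coordinate to $[-R,R]$ only increases $p(\hat x)$. Arithmetic coding
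therefore describes $\hat x$ with at most $-\log_2p(\hat x)+O(1)$ bits. By Stirling's formula,
\[
-\log f(\hat x)\le\tfrac d2\log(2\pi eR^2/d)=\log\vol(RB)+O(\log d),
\]
and part (i) of Theorem~\ref{thm:main} gives the stated length.

For the lower bound, take $x$ uniform in $B$ and fix the randomness. Each codeword serves a set of volume
at most $\vol L$.
\end{proof}

For keys in $B$ and a set $\mathcal Q$ of admissible queries, take
\[
L=\rho B\cap\big\{z:|\langle q,z\rangle|\le\varepsilon\sqrt d\ \text{ for all }q\in\mathcal Q\big\},
\]
and assume that $L$ has a membership oracle and contains $d^{-A}B$. If every key has its error in $L$,
then for every $q\in\mathcal Q$ each attention weight changes by a factor between $e^{-2\varepsilon}$ and
$e^{2\varepsilon}$. The encoder can detect a failure and try another dither. At high resolution, meaning
$\rho\to0$, the rate is within $0.255+o(1)$ bit per coordinate of the best quantizer for this body.

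\subsection{Lattice Coverings}

Adding a few generators to the lattice removes both the dither and the failure probability of the
rounding step. The device is due to Rogers~\cite{rogers}.

\begin{corollary}\label{cor:cover}
Fix $\delta>0$, and let $L\subset\RR^d$ be any convex body, given as in Fact~\ref{fact:sample}. A randomized
polynomial-time algorithm outputs a lattice $\Lambda'$ and a deterministic polynomial-time rounding
procedure that uses the oracle. With probability $1-o(1)$ as $d\to\infty$, we have
$\vol L/\det\Lambda'\le2^{\delta d}$, and the procedure finds a point of $\Lambda'\cap(x+L)$ for every
$x\in\RR^d$.
\end{corollary}

\begin{proof}
The statement is affinely invariant. Computing an approximately isotropic position~\cite{lv}, we may
assume that $L$ is $2$-conditioned. Fix $\Lambda_0$ with $\gamma(\Lambda_0)\le\delta/2$, and take $\Lambda$
from Theorem~\ref{thm:main}. If $k$ does not divide $d$, give the leftover coordinates the grid $d^{-2}\ZZ$.
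They lie in the last group, which is irregular, so the proof is unchanged. We reduce inputs modulo
$\Lambda$ before rounding, so that success depends only on the class of the input and on the coins.

All steps are $O(\kappa)$. Hence there is an integer $p=d^{O(1)}$ such that blockwise rounding to
$\Lambda/p$ moves any point by at most $1/d$. The group $H=(\Lambda/p)/\Lambda$ has $p^d$ elements. Draw and
fix a uniform shift $x_0$ and the coins of the rounding algorithm. Let $H_0$ be the set of $y\in H$ for which
rounding fails at $x_0+y$. With probability $1-o(1)$, its density $\eta_0$ is at most $d^{-c/2}$.

Draw independent uniform $y_1,y_2,\ldots\in H$, and put $H_i=H_{i-1}\cap(H_{i-1}-y_i)$. Its density $\eta_i$ has
conditional mean $\eta_{i-1}^2$. So $\eta_i\le\eta_{i-1}^{3/2}$ except with probability $\eta_{i-1}^{1/2}$. With
probability $1-o(1)$, after $n=O(\log d)$ steps we have $\eta_n<p^{-d}$, and $H_n$ is empty.

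Choose representatives of $y_1,\dots,y_n$ in $\Lambda/p$, and let $\Lambda''$ be generated by them and
$\Lambda$. The index of $\Lambda$ in $\Lambda''$ is at most $p^n=e^{O(\log^2d)}$. Given $x$, find
$y\in\Lambda/p$ with $|x_0+y-x|\le1/d$. Round $x_0+y+a$ for each of the $2^n=d^{O(1)}$ subset sums $a$ of the
$y_i$. Since $H_n$ is empty, one attempt returns $v\in x_0+y+a+L$, and the oracle identifies it. Then
$v-a\in\Lambda''\cap(x+(1+1/d)L)$. Take $\Lambda'=\Lambda''/(1+1/d)$.
\end{proof}

\section{Conclusion}

After a random rotation, the Euclidean loss of a lattice asymptotically bounds its loss for every
polynomially conditioned convex body. Input-independent steps suffice, and the rounding takes polynomial
time. We leave three questions open. Can a randomized Hadamard transform replace the uniform rotation?
Can convex optimization alone replace the sampling? Is the ball still extremal if the rotated scalar grid
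itself must cover every point?

\appendix

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

We may assume $\E X=0$ and $\tr\bC=1$. Put $r=r(\bC)$ and $\eta=\sqrt{\log(2n)}\,r^{-1/4}$. For fixed $g$,
let $f_g$ be the density of $\langle g,X\rangle$, and let $\phi$ be the standard normal density. Since
$\E\log|g|\le\frac12\log n$, it suffices to prove
\begin{equation}\label{eq:goal}
h(\phi)-\E_g\,h(f_g)\lesssim\eta^{1/12}.
\end{equation}

{\bf Small variances.}
The variance of $f_g$ is $\sigma_g^2=\sum_ip_ig_i^2$ in an eigenbasis of $\bC$, where the eigenvalues $p_i$
sum to $1$. Fact~\ref{fact:basic} gives
\[
h(f_g)\ge\log\sigma_g\ge\tfrac12\sum_ip_i\log g_i^2 ,
\]
and the last expression has second moment $O(1)$. This proves \eqref{eq:goal} when $\eta\ge1$, so assume
$\eta<1$. Let $\mathcal E$ be the event $\sigma_g^2\ge1/2$. Since $\Var\sigma_g^2=2/r$, its complement has
probability at most $8/r$. By Cauchy--Schwarz, the complement contributes at most $O(r^{-1/2})=O(\eta^2)$ to
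the left side of \eqref{eq:goal}.

{\bf Closeness in $L^2$.}
Let $X'$ be an independent copy of $X$. We have $\|\bC\|_{\rm op}\le r^{-1/2}$, so Fact~\ref{fact:poincare}
gives $\Var|X|^2\lesssim\eta^2$. Also $\E\langle X,X'\rangle^2=1/r$. Hence
$\E\big||X|^2-1\big|\lesssim\eta$ and $\E\big||X-X'|^2-2\big|\lesssim\eta$. The characteristic function
$\hat f_g$ therefore satisfies
\[
\E_g\big|\hat f_g(t)-e^{-t^2/2}\big|^2
=\E e^{-t^2|X-X'|^2/2}-2e^{-t^2/2}\,\E e^{-t^2|X|^2/2}+e^{-t^2}\lesssim\eta t^2 .
\]
On $\mathcal E$, the density $f_g$ is unimodal and at most $\sqrt2$, so $|\hat f_g(t)|\le2\sqrt2/|t|$. Use the
first bound for $|t|\le\eta^{-1/4}$ and the second for larger $|t|$. Plancherel's identity gives
\begin{equation}\label{eq:l2}
\E_g\Big[\mathbf 1_{\mathcal E}\int(f_g-\phi)^2\Big]\lesssim\eta^{1/4}.
\end{equation}

{\bf From $L^2$ to entropy.}
Let $f=f_g$ and $0<a<1$. Where $\phi\ge a$, the inequality $\log y\le y-1$ gives
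\[
f\log f-\phi\log\phi\le\frac{(f-\phi)^2}{\phi}+(1+\log\phi)(f-\phi)
\le\frac{2(f-\phi)^2}{a}+\sqrt{a\phi}\,(1+\log\phi)^2 .
\]
Where $\phi<a$, we have $f\log f\le f^2\le2(f-\phi)^2+2a\phi$ and $-\phi\log\phi\lesssim\sqrt a\,\phi^{1/4}$.
Integrating over both regions,
\[
h(\phi)-h(f)\le\frac2a\int(f-\phi)^2+O(\sqrt a).
\]
Taking $a=\eta^{1/6}$ and using \eqref{eq:l2} proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze Algorithm~\ref{alg:main} with exact samples and exact minimizers, assuming that the
estimates in \textsc{Calibrate} have the stated accuracy. These estimates use $u$ and independent samples,
and do not otherwise depend on $\bU$. Step~6 removes the assumptions. Until Step~7, $\Lambda$ denotes the
output of \textsc{Calibrate}.

{\bf Step 1: the determinant.}
Let $m_t$ be the size of batch $t$. Then $\log\det\Lambda=\sum_tm_t\log s_t-\frac d2\log G_0$. In a regular
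group, $D_t^\circ\ge0$ gives
\[
h_t^\circ\le\tfrac m2\log(2\pi es_t^2)+m/d .
\]
In an irregular group, $h_t^\circ\le m_t\log(2\kappa)\le\frac{m_t}2\log(2\pi es_t^2)+O(m_t\log d)$. If $I$
is the number of irregular groups, summing over $t$ gives
\[
\log\frac{\vol L}{\det\Lambda}\le\frac d2\log(2\pi eG_0)+\Xi,\qquad
\Xi=1+O(IM\log d)+\Big|\sum_th_t^\circ-\log\vol L\Big| .
\]
By Lemmas~\ref{lem:pin} and~\ref{lem:batch},
\begin{equation}\label{eq:excess}
\E\,\Xi=\Ot(d^{383/384}).
\end{equation}

{\bf Step 2: the error identity.}
In a regular batch, $v_t=\bP_{E_t}x'+\bP_{E_t}Z+e_t$. So in both kinds of group, the choice of $w_j$ gives
\[
\bP_{F_j}v=\bP_{F_j}(x+w_1+\dots+w_j+Z).
\]
Each $w_{j'}$ with $j'>j$ is orthogonal to $F_j$. Therefore
\begin{equation}\label{eq:identity}
v-x=Z+\sum_jw_j,\qquad Z=\sum_iY_iu_i .
\end{equation}

{\bf Step 3: the virtual point is uniform.}
The pair $(u,\bU)$ can be generated in the opposite order. First draw a uniformly random basis $u$. Then
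obtain $\bU$ by applying independent uniform orthogonal maps $\bV_t$ inside the batches. Let $\mathcal G$
consist of $u$, $\Gam_0$, $Z^\circ$ and the steps. The $\bV_t$ are independent of $\mathcal G$. Since $\Lambda$
is an orthogonal sum, we may generate $x$ by drawing each $\bP_{E_t}x$ independently and uniformly from the
Voronoi cell of $\Lambda_t$. Neither $\bV_t$ nor $\bP_{E_t}x$ is needed before batch $t$.

Consider a regular batch $t$. Let $\mathcal F_t$ consist of $\mathcal G$ and all randomness used in earlier
batches. Given $\mathcal F_t$, $\hat b_t$ and $\bV_t$, the point $\bP_{E_t}x'+\hat b_t$ is uniform modulo
$\Lambda_t$. Hence $\nu_t$ is uniform on the Voronoi cell of $\Lambda_t/s_t$. Averaging over $\bV_t$, the law of
$\nu_t$ given $\mathcal F_t$ is spherically symmetric in $E_t$. So $\xi_t$ is a standard Gaussian vector of $E_t$
given $\mathcal F_t$.

Both $|\nu_t|^2$ and $|\xi_t|^2$ are sums of independent terms, with mean $m$ and variance $O(m)$. Since
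$\nu_t$ and $\xi_t$ have the same direction, and $(y-\sqrt m)^2\le(y^2-m)^2/m$ for $y\ge0$,
\begin{equation}\label{eq:radial}
\E\big[|\nu_t-\xi_t|^2\mid\mathcal F_t\big]=O(1).
\end{equation}

The ranks $\lceil N\Phi(\langle\xi_t,u_i\rangle)\rceil$ are independent and uniform on $\{1,\dots,N\}$. An order
statistic of $N$ independent samples, with an independent uniform rank, has the law of a single sample. So,
given $\mathcal F_t$ and $Y_{<i}$, each $Y_i$ has the conditional law of a uniform point of $L$. In irregular
groups this holds by construction.

It follows that $Z$ is uniform in $L$ given $\mathcal G$. Thus $(u,Z,Z^\circ)$ has the joint law assumed in
Lemma~\ref{lem:batch}. Also, the law of $\bP_{E_t}Z$ given $\mathcal F_t$ is the one in
Definition~\ref{def:stats}.

{\bf Step 4: the residual of one batch.}
Let $i$ belong to the regular batch $t$, and condition on $\mathcal F_t$ and $Y_{<i}$. Then
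$\zeta=\langle\xi_t,u_i\rangle$ is standard normal. Let $\mathsf h_i$ be the entropy of the conditional law of
$Y_i$, and let $\psi$ be the increasing map that sends $\mathcal N(0,1)$ to this law. Gaussian integration by
parts, Jensen's inequality and a change of variables give
\[
\E[\zeta\psi(\zeta)]=\E\psi'(\zeta)\ge\exp\E\log\psi'(\zeta)=\frac{e^{\mathsf h_i}}{\sqrt{2\pi e}} .
\]
The algorithm uses empirical quantiles in place of $\psi$. The $L^1$ distance between two quantile functions
equals that between their distribution functions. The law is supported in $[-\kappa,\kappa]$, so
$\E|Y_i-\psi(\zeta)|\le\kappa/\sqrt N$ and $\E|Y_i-\psi(\zeta)|^2\le2\kappa^2/\sqrt N$. Therefore
\[
\E[\zeta Y_i]\ge\frac{e^{\mathsf h_i}}{\sqrt{2\pi e}}-2\kappa N^{-1/4}.
\]
By the chain rule, the sum of $\E[\mathsf h_i\mid\mathcal F_t]$ over the batch is $h_t$. Averaging over the
batch and using Jensen's inequality again,
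\[
\frac1m\E\big[\langle\xi_t,\bP_{E_t}Z-b_t\rangle\mid\mathcal F_t\big]\ge\sigma_te^{-D_t}-2\kappa N^{-1/4}.
\]
Expanding the square and using $s_t\le2\kappa$, we get
\begin{equation}\label{eq:transport}
\frac1m\E\big[|\bP_{E_t}Z-b_t-s_t\xi_t|^2\mid\mathcal F_t\big]
\le(\sigma_t-s_t)^2+2s_t\sigma_t(1-e^{-D_t})+8\kappa^2N^{-1/4}.
\end{equation}

Now write
\[
e_t=(\hat b_t-b_t)+s_t(\nu_t-\xi_t)-(\bP_{E_t}Z-b_t-s_t\xi_t),
\]
and define
\[
\varepsilon_t=\min\big\{1,\ D_t+|\log(\sigma_t/s_t)|+1/m\big\}.
\]
The first term of $e_t$ has conditional second moment at most $\kappa^2/N$. Also
$|\sigma_t-s_t|\le\max(\sigma_t,s_t)\,\varepsilon_t$ and $1-e^{-D_t}\le\varepsilon_t$. For a large enough
polynomial $N$, the bounds \eqref{eq:radial} and \eqref{eq:transport} yield
\begin{equation}\label{eq:residual}
\E\big[|e_t|^2\mid\mathcal F_t\big]\lesssim m(\sigma_t^2+s_t^2)\,\varepsilon_t+d^{-3}.
\end{equation}

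{\bf Step 5: summing the corrections.}
Set $e_t=0$ and $\varepsilon_t=0$ in irregular groups, and let $j(t)$ be the group of batch $t$.
Lemma~\ref{lem:batch} gives $\sum_t\E\varepsilon_t=\Ot(1)$. It also bounds the fourth moments of
$\sigma_t/\lambda_{j(t)}$ and $\sigma_t^\circ/\lambda_{j(t)}$. The number $\lambda_{j(t)}$ is determined by
$\mathcal G$ and is at least $1/(d+1)$. Dividing \eqref{eq:residual} by $\lambda_{j(t)}^2$ and applying
Cauchy--Schwarz twice,
\[
\E\sum_t\frac{|e_t|^2}{\lambda_{j(t)}^2}\lesssim1+m\sum_t\sqrt{\E\varepsilon_t}
=\Ot(m\sqrt T)=\Ot(d/\sqrt T).
\]
Let $\mathcal L$ be the event of Lemma~\ref{lem:lift}. The vectors $e_t$ are mutually orthogonal, so on
$\mathcal L$,
\[
\sum_{j\text{ regular}}\|w_j\|
\lesssim\frac{\log d}{\sqrt M}\sum_j\Big(\sum_{t:\,j(t)=j}\frac{|e_t|^2}{\lambda_j^2}\Big)^{1/2}
\le\log d\,\sqrt{\frac JM}\,\Big(\sum_t\frac{|e_t|^2}{\lambda_{j(t)}^2}\Big)^{1/2}.
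\]
An irregular group has $\|w_j\|\le|w_j|=O(d^{-3/2})$. Since $J$ has order $d^{1/384}$ and $T$ has order
$d^{1/48}$,
\begin{equation}\label{eq:total}
\E\Big[\mathbf 1_{\mathcal L}\sum_j\|w_j\|\Big]=\Ot(JT^{-1/4})=\Ot(d^{-1/384}).
\end{equation}

{\bf Step 6: polynomial time.}
With probability $1-O(1/d)$, both $\|Z\|$ and $\|Z^\circ\|$ are at most $1-d^{-2}$. Every slice that the
algorithm visits then contains a point of gauge at most $1-d^{-2}$. On such a slice, convex minimization finds
a point of gauge at most $1-d^{-2}/2$. This point is the center of an inner ball of radius $d^{-2}/2$. So
Fact~\ref{fact:sample} provides samples with any inverse-polynomial error in total variation.

The fourth-moment bound of Fact~\ref{fact:basic} and Chebyshev's inequality show that polynomially many
samples give $\Gam_0$ and the steps to the required relative accuracy, except with probability $1/d$. In the
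idealized algorithm, an inaccurate estimate is replaced by its exact value. Each $w_j$ is the solution of a
convex program over an affine subspace. Solving it within additive error $d^{-2}$ preserves
\eqref{eq:identity} and \eqref{eq:total}. The algorithm draws polynomially many samples in all. Hence a
polynomial-time implementation can be coupled with the idealized algorithm so that they agree with
probability $1-O(1/d)$.

{\bf Step 7: conclusion.}
Note that $3c<1/384$. By \eqref{eq:identity}, \eqref{eq:total} and Markov's inequality,
\[
\Pr\big[\|v-x\|>1+d^{-c}\big]\le\Ot(d^{c-1/384})+2Je^{-M/2}+O(1/d)=o(d^{-2c}).
\]
So, except with probability $o(d^{-c})$ over $\bU$ and the calibration, the conditional failure probability is
at most $d^{-c}$. By \eqref{eq:excess}, we also have $\Xi\le d^{1-c}$ except with probability $o(d^{-c})$.

Replace $\Lambda$ by $\Lambda/(1+d^{-c})$. To round $x$, run \textsc{Round} on $(1+d^{-c})x$ and divide the
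result by $1+d^{-c}$. This proves (ii). The rescaling adds at most $d^{1-c}$ to $\log(\vol L/\det\Lambda)$. The
overhead is therefore at most $\gamma(\Lambda_0)+2d^{-c}\log_2e$, which proves (i). \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

{\bf (a)}
Let $n=d/k$ and $q=\lceil\sqrt n\rceil$, and order the steps so that $\alpha_1\ge\dots\ge\alpha_n$. The squared
distance from a uniform point to $\Lambda$ is $\sum_i\alpha_i^2X_i$, where the $X_i$ are i.i.d., positive and
bounded, with mean $k$. By assumption, this sum is at most $1$ with probability at least $1/2$. In particular
$\alpha_1=O(1)$.

Put $a_i=\min(\alpha_i^2,\alpha_q^2)$. The smaller sum $\sum_ia_iX_i$ has mean $\mu=k\sum_ia_i$. Its variance is
$O(\mu^2/q)$, because $\max_ia_i\le\sum_ia_i/q$. Chebyshev's inequality forces $\mu\le1+o(1)$. By the AM--GM
inequality,
\[
\prod_i\alpha_i^k\le O(1)^q\Big(\frac{\mu}{k(n-q)}\Big)^{k(n-q)/2}\le d^{-d/2}e^{o(d)}.
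\]
The claim follows from $\det\Lambda=G_0^{-d/2}\prod_i\alpha_i^k$ and $\vol B=(2\pi e/d)^{d/2}e^{o(d)}$.

{\bf (b)}
For an axis grid, Steiner symmetrization along an axis does not increase coverage. Indeed, fix all
coordinates except the $i$-th. The covered part of the circle $\RR/\alpha_i\ZZ$ is a union of arcs, one for each
grid translate in the other coordinates. Symmetrization keeps the lengths of these arcs and gives them a common
center.

Symmetrize along all $d$ axes. The result is a convex body $L^*$ of the same volume that is invariant under
sign changes. Let $a\in L^*$ maximize $\prod_ia_i$ in the positive orthant. By first-order optimality,
$L^*\subseteq\{z:\sum_i|z_i|/a_i\le d\}$, so
\[
\vol L\le\frac{d^d}{d!}\prod_i2a_i\le e^d\prod_i2a_i .
\]
Also, $L^*$ contains the box $\prod_i[-a_i,a_i]$. The grid with steps $2a_i$ therefore gives coverage $1$ to
$L^*$, and hence to $L$.

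{\bf (c)}
Fix an integer $n$ and a number $\eta>0$, and let $d$ be a multiple of $n$. Let $L$ be the product of $d/n$
copies of the unit $\ell_1$ ball of $\RR^n$, each of volume $2^n/n!$. The body $\sqrt n\,L$ is $1$-conditioned,
and the claim is invariant under scaling. The coverage of $L$ is the product of the coverages of its factors.
Suppose that it is at least $1/2$.

Call a factor \emph{wide} if its steps satisfy $\sum_i\alpha_i>2(1+\eta)$. A wide factor misses every point
whose $i$-th coordinate is at distance at least $\alpha_i/(2+2\eta)$ from the grid for all $i$. Such points have
probability $p=(\eta/(1+\eta))^n$. Hence at most $1/p$ factors are wide.

Every factor has coverage at least $1/2$, so it satisfies $\prod_i\alpha_i\le2\cdot2^n/n!$. A factor that is
not wide satisfies $\prod_i\alpha_i\le(2(1+\eta)/n)^n$. As $d\to\infty$, this gives
\[
\Theta(\Lambda,L)\ge\frac1n\log_2\frac{n^n}{n!}-\log_2(1+\eta)-o(1).
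\]
For large $n$ and small $\eta$, the right side exceeds $\log_2e-\delta$. \qed

\end{document}
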